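# Trimming and Flat Completion: Sharp Error Bounds for the Row–Column Splitting of Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized solver for optimal transport can give the row constraints to some agents and the column constraints to others, each as a simplex. We ask how far a matrix that is close to every agent's set can be from a transport plan. We answer this for all marginals and all entrywise $\ell_\rho$ norms, up to absolute constants, through an index computed from the sorted marginals. For $n\times n$ doubly stochastic matrices, the squared Euclidean error-bound constant lies between $\sqrt n/4$ and $\sqrt n/4+5$. The upper bounds come from linear-time rounding algorithms, which lose a factor of order $n^{1/4}$ where the standard rounding loses $n^{1/2}$. We also show that, for every pair of marginals, the usual splitting into an affine space and an orthant has at least the square of the constant of the simplex splitting, up to an absolute factor. This yields tight iteration counts for alternating projections and for an accelerated method for quadratically regularized transport.

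## I. Introduction

Many algorithms reach their feasible set only through projections onto simpler sets that contain it. In optimal transport (OT) between probability vectors $p\in\mathbb R^m$ and $q\in\mathbb R^n$, the feasible set is $\mathcal T=\mathcal R\cap\mathcal C$, where

$$
\mathcal R=\{X\ge0: X\mathbf 1=p\},\qquad \mathcal C=\{X\ge0: X^T\mathbf 1=q\}.
$$

Both sets are products of simplices, and we call the pair the *simplex splitting*.

Shahriari-Mehr and Panahi [1] distribute these simplices among the agents of a network and apply their DAGP algorithm. Their convergence theorem bounds the distance to each agent's set, and then passes to the distance to the intersection. Their stopping rule for OT also tests the individual distances.

This passage costs a factor. The factor is finite by Hoffman's theorem [2], but it depends on the dimensions and the marginals. We determine it, and compare it with the factor for the more common *affine splitting* $\mathcal T=\mathcal P\cap\mathcal A$, where

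$$
\mathcal P=\{X\ge0\},\qquad \mathcal A=\{X: X\mathbf 1=p,\ X^T\mathbf 1=q\}.
$$

### A. Contributions

- We introduce the *covering index* $\sigma$ of the marginals. For all $p,q$ and all $\rho\in[1,\infty]$, the $\ell_\rho$ regularity constant of the simplex splitting is $\Theta(\sigma^{-(1-1/\rho)})$, with absolute constants.
- We propose a rounding algorithm, Trimming and Flat Completion (TFC), which attains this bound in all these norms at once, in $O(mn)$ operations.
- For doubly stochastic matrices, we find the squared Euclidean constant up to an additive error of $5$. The worst-case rate of alternating projections is then $1-4/\sqrt n+O(1/n)$ per sweep.
- We prove that the Euclidean constant of the affine splitting is $\Omega(1/\sigma)$. For two standard projection methods and every pair of marginals, its worst-case iteration count is therefore at least of the order of the square of that of the simplex splitting.

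### B. Literature Review

*1) Rounding and error bounds.* The closest earlier result is the rounding of Altschuler, Weed and Rigollet [3]. It reduces a matrix to a partial plan and fills the deficits with a rank-one matrix. Its $\ell_1$ guarantee is dimension-free, and it is also used after Euclidean solvers [4]. We take the idea of completing a partial plan from that work. In the Euclidean norm, rank-one completion gives the factor $O(\sqrt{\min(m,n)})$, the best bound we can derive from earlier methods (Remark 2).

Polynomial bounds on related Hoffman constants follow from total unimodularity [4], [5]. Exact penalty methods take the regularity constant as an input, or search for it by doubling [6]. We know of no earlier determination of its order for $(\mathcal R,\mathcal C)$ in the Euclidean norm, even for uniform marginals.

*2) Projection methods.* The affine splitting is used for doubly stochastic normalization [7], [8], for projection onto the Birkhoff polytope [9], and for OT [10]. Outside the decentralized setting, the simplex splitting appears in [11], [12]. The general links between regularity constants, convergence rates and multipliers are well known [13]–[15]. We use them in Section IV, where the new ingredient is the value of the constants.

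### C. Paper organization

Section II gives the setup and the algorithm. Section III proves the error bounds. Section IV applies them to projection methods. Two auxiliary proofs are in the appendices.

### D. Notation

All norms are entrywise, and $\mathrm{dist}_\rho$ is the $\ell_\rho$ distance. Without a subscript, norms and distances are Euclidean. We write $\mathrm P_S$ for the Euclidean projection onto $S$ and $\partial I_S$ for its normal cone. Minima and inequalities of arrays are entrywise. For an index set $I$, $x(I)$ is the sum of the entries of $x$ in $I$, and $\mathbf 1_I$ is its indicator.

Throughout, $\theta=1-1/\rho$. We use two forms of Hölder's inequality:

- **(H1)** A sum of at most $N$ entries of $x$ is at most $N^\theta\|x\|_\rho$.
- **(H2)** If $\|x\|_1\le\delta$ and $\|x\|_\infty\le\delta/N$, then $\|x\|_\rho\le\delta N^{-\theta}$.

### E. Preliminaries

**Definition 1 (Regularity constant).** For polyhedra $\mathcal X,\mathcal Y\ne\mathcal T$ with $\mathcal X\cap\mathcal Y=\mathcal T$, let

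$$
\kappa_\rho(\mathcal X,\mathcal Y)=\sup_{X\in\mathcal X\setminus\mathcal T}\frac{\mathrm{dist}_\rho(X,\mathcal T)}{\mathrm{dist}_\rho(X,\mathcal Y)}\ \ge 1 .
$$

We abbreviate $\kappa=\kappa_2(\mathcal R,\mathcal C)$ and $\kappa_{\rm aff}=\kappa_2(\mathcal P,\mathcal A)$.

By the triangle inequality, exchanging the two sets changes the constant by at most $1$. For $X\in\mathcal X$, the projection inequality gives

$$
\mathrm{dist}^2(\mathrm P_{\mathcal Y}X,\mathcal T)\le \mathrm{dist}^2(X,\mathcal T)-\mathrm{dist}^2(X,\mathcal Y)\le\big(1-\kappa_2(\mathcal X,\mathcal Y)^{-2}\big)\,\mathrm{dist}^2(X,\mathcal T).\tag{1}
$$

**Definition 2 (Covering index).** For real $t\ge0$, let $L_p(t)$ be the sum of the $\lfloor t\rfloor$ largest entries of $p$, with $L_p(t)=1$ for $t\ge m$. Define $L_q$ likewise. The covering index $\sigma$ is the least $\xi>0$ such that

$$
L_p(\xi m)+L_q(\xi^2mn)\ge1\quad\text{and}\quad L_p(\xi^2mn)+L_q(\xi n)\ge1.\tag{2}
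$$

The least value exists by right-continuity, and can be found by sorting the marginals.

**Definition 3 (Flat part).** For a vector $x\ge0$ and a real $k>0$, let $\tau$ be the largest $t\ge0$ with $\sum_i\min(x_i,t)\ge kt$. The *$k$-flat part* of $x$ is $x^\flat=\min(x,\tau\mathbf 1)$, and its *peak* is $x^\sharp=x-x^\flat$. We set $\phi_k(x)=\|x^\flat\|_1$. By continuity, $\phi_k(x)=k\tau$.

## II. Problem Setup and Proposed Method

### A. Problem setup

**Assumption 1 (Marginals).** We have $m,n\ge2$, and $p,q$ are probability vectors with positive entries.

**Assumption 2 (Local constraints).** Each agent $v$ owns either a set of rows or a set of columns. Every row and every column has exactly one owner. The set $S^v$ imposes the simplex constraints on the rows or columns owned by $v$.

Assumption 1 holds throughout. Assumption 2 only serves to connect $\kappa$ with the decentralized problem. It gives

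$$
\sum_v\mathrm{dist}^2(X,S^v)=\mathrm{dist}^2(X,\mathcal R)+\mathrm{dist}^2(X,\mathcal C).
$$

Applying Definition 1 to $\mathrm P_{\mathcal R}X$ shows that $\mathrm{dist}(X,\mathcal T)\le(\kappa+1)\,\mathrm{dist}(X,\mathcal R)+\kappa\,\mathrm{dist}(X,\mathcal C)$. Hence every matrix $X$ satisfies

$$
\mathrm{dist}^2(X,\mathcal T)\le2(\kappa+1)^2\sum_v\mathrm{dist}^2(X,S^v).\tag{3}
$$

Taking $X\in\mathcal R$ shows that no factor below $\kappa^2$ is valid. Thus $\kappa$ measures the loss in passing from local to global feasibility, whatever the number of agents.

### B. Proposed Algorithm

---

**Algorithm 1: Trimming and Flat Completion (TFC)**

**Input:** $X\in\mathcal R$ and $Y\in\mathcal C$. Put $k=\sigma m/2$ and $l=\sigma n/2$.

1. Set $Z=\min(X,Y)$, $r_0=p-Z\mathbf 1$, $c_0=q-Z^T\mathbf 1$ and $\mu_0=\|r_0\|_1=\|c_0\|_1$.
2. Set $\delta=\max\{0,\ \mu_0-\phi_k(r_0)-\phi_l(c_0)\}$.
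3. Start from $H=0$ and visit each entry once. Raise it as far as these constraints allow:
$$
H\le Z,\quad h_{ij}\le\frac{\delta}{kl},\quad H\mathbf 1\le\frac\delta k\mathbf 1,\quad H^T\mathbf 1\le\frac\delta l\mathbf 1,\quad \|H\|_1\le\delta.\tag{4}
$$
4. Set $r=r_0+H\mathbf 1$, $c=c_0+H^T\mathbf 1$ and $\mu=\mu_0+\|H\|_1$. Take the $k$-flat part of $r$ and the $l$-flat part of $c$.
5. With $0/0=0$, set $a=r^\flat/\|r^\flat\|_1$, $b=c^\flat/\|c^\flat\|_1$ and $w=\mu-\|r^\sharp\|_1-\|c^\sharp\|_1$. Let
$$
G=(r^\sharp+wa)\,b^T+a\,(c^\sharp)^T.\tag{5}
$$

**Output:** $\hat X=Z-H+G$.

---

Flat parts can be computed by linear-time selection. Once $\sigma$ is known, TFC therefore takes $O(mn)$ operations. It has three stages.

*1) Common part.* The matrix $Z$ is a partial plan. Its deficits $r_0,c_0$ are small when $X$ and $Y$ are close.

*2) Trimming.* If both deficits are concentrated, filling them puts much mass on few entries. Step 3 removes additional, well-spread mass, which creates room in other rows and columns.

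*3) Flat completion.* The matrix $G$ matches each peak with the flat part on the other side. Every unit of added mass is thus spread in at least one direction.

## III. Error Analysis

We first show that TFC returns a transport plan. We then state and prove the main theorem, and sharpen it for doubly stochastic matrices.

### A. Feasibility analysis

**Lemma 1.** Let $x\ge0$ and $k>0$.

(a) The peak $x^\sharp$ has fewer than $k$ nonzero entries. In particular, $\phi_k(x)=\|x\|_1$ if $k\le1$.

(b) If $h\ge0$, $\|h\|_1=\delta$ and $\|h\|_\infty\le\delta/k$, then $\phi_k(x+h)\ge\phi_k(x)+\delta$.

*Proof.* The piecewise linear function $t\mapsto\sum_i\min(x_i,t)-kt$ vanishes at $\tau$ and is negative beyond it. Its right slope at $\tau$ is $|\{i:x_i>\tau\}|-k$, which proves (a). For (b), note that $\sum_i\min(x_i+h_i,\tau+\delta/k)\ge\sum_i(x_i^\flat+h_i)=k(\tau+\delta/k)$. ∎

**Theorem 1.** In Algorithm 1, $w\ge0$ and $\hat X\in\mathcal T$.

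*Proof.* Note that $w=\phi_k(r)+\phi_l(c)-\mu$. If $\|H\|_1=\delta$, then Lemma 1(b) gives

$$
w\ge\phi_k(r_0)+\phi_l(c_0)+2\delta-(\mu_0+\delta)\ge0.
$$

Now suppose that $\|H\|_1<\delta$. Then $\delta>0$, so $k,l>1$ by Lemma 1(a). We extract a small cover of the support of $Z-H$, as one extracts a vertex cover from a maximal matching.

Let $I_0$, $J_0$ and $F$ be the rows, columns and entries at which $H$ reaches the respective bounds $\delta/k$, $\delta/l$ and $\delta/(kl)$. Since $\|H\|_1<\delta$,

$$
|I_0|<k,\qquad |J_0|<l,\qquad |F|<kl.
$$

After an entry is visited, some constraint in (4) involving it is tight, and stays tight. This is never the constraint on $\|H\|_1$. Hence $Z-H$ vanishes outside the rows $I_0$, the columns $J_0$ and the entries $F$.

Put $I=I_0\cup\operatorname{supp}r^\sharp$ and $J=J_0\cup\operatorname{supp}c^\sharp$. By Lemma 1(a) and $k,l>1$,

$$
|I|<\sigma m,\qquad |J|<\sigma n,\qquad \max(|I|,|J|)+|F|<4kl=\sigma^2mn.
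$$

These strict inequalities remain true when $\sigma$ is replaced by a slightly smaller $\xi$. At this $\xi$, one of the conditions in (2) fails. If the first fails, add the columns meeting $F$ to $J$. Otherwise, add the rows meeting $F$ to $I$.

In either case, we now have $p(I)+q(J)<1$, and $Z-H$ vanishes outside the rows $I$ and the columns $J$. Its marginals are $p-r$ and $q-c$, so

$$
1-\mu=\|Z-H\|_1\le p(I)-r(I)+q(J)-c(J)<1-\|r^\sharp\|_1-\|c^\sharp\|_1 .
$$

Thus $w\ge0$ in all cases, and $\hat X\ge0$.

It remains to check that $G$ has marginals $r$ and $c$. If both flat parts are nonzero, then

$$
G\mathbf 1=r^\sharp+(w+\|c^\sharp\|_1)\,a=r^\sharp+r^\flat=r,
$$

and likewise $G^T\mathbf 1=c$. If $r^\flat=0$, then $w\ge0$ forces $w=0$ and $c^\sharp=0$. In that case $G=rc^T/\mu$, or $G=0$ if $\mu=0$. The case $c^\flat=0$ is symmetric. ∎

### B. Regularity constants for arbitrary marginals

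**Theorem 2.** For all marginals satisfying Assumption 1 and all $\rho\in[1,\infty]$, the following hold.

- **Rounding error.** The output of TFC satisfies
$$
\|\hat X-X\|_\rho\le6\,(2/\sigma)^{\theta}\,\|X-Y\|_\rho .
$$
- **Simplex splitting.** This factor is optimal up to an absolute constant:
$$
\tfrac12(12\sigma)^{-\theta}\le\kappa_\rho(\mathcal R,\mathcal C)\le6\,(2/\sigma)^{\theta}.
$$
In particular, $\dfrac1{48\sigma}\le\kappa^2\le\dfrac{72}{\sigma}$.
- **Affine splitting.** We have $\kappa_{\rm aff}^2\ge\dfrac1{12\sigma^2}$.

**Remark 1 (Dependence on the marginals).** Let $d=\min(m,n)$. Then

$$
1/d\le\sigma\le1/\sqrt d .
$$

The upper bound holds because $\xi=1/\sqrt d$ gives $\xi^2mn=\max(m,n)$. For the lower bound, suppose that $\sigma m<1$. Then (2) forces $\sigma^2mn\ge n$, so $\sigma m\ge\sqrt m$, a contradiction. Similarly, $\sigma n\ge1$.

So the order of $\kappa$ always lies between $d^{1/4}$ and $d^{1/2}$. No choice of marginals makes (3) dimension-free. Three examples show the range.

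- If $p_i\le\gamma/m$ and $q_j\le\gamma/n$, then (2) gives $1\le\gamma(\sigma+\sigma^2d)\le2\gamma\sigma^2d$. For bounded $\gamma$, $\kappa=\Theta(d^{1/4})$. This covers the discretized normal distributions used in [1].
- If $m=n$ and $p_i=q_i\propto1/i$, then (2) compares $3\ln(\xi n)$ with $\ln n+O(1)$. Thus $\sigma=\Theta(n^{-2/3})$ and $\kappa=\Theta(n^{1/3})$.
- If $\max_i p_i+\max_j q_j\ge1$, then $\sigma=1/d$ and $\kappa=\Theta(d^{1/2})$.

**Remark 2 (Rank-one rounding).** The plan $Z+r_0c_0^T/\mu_0$ is within $(1+\sqrt d)\|X-Y\|$ of $X$, because the added matrix has norm at most $\min(\|r_0\|,\|c_0\|)$.

The rounding of [3] loses a factor of this order even for uniform marginals. Scale the marginals to $\mathbf 1$ and take $X=(1-t)\mathbf I_n+t\mathbf 1e_1^T$, which is within $t\sqrt{2(n-1)}$ of the identity. That rounding divides the first column by $1+(n-1)t$ and adds nothing to it. It therefore changes $x_{11}$ by $(n-1)t/(1+(n-1)t)$. As $t\to0$, the factor lost is at least $\sqrt{(n-1)/2}$.

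### C. Proof of Theorem 2

*1) Bounding the rounding error.* Let $\varepsilon=\|X-Y\|_\rho$, $D=X-Z$ and $E=Y-Z$. Both matrices are nonnegative and have $\ell_\rho$ norm at most $\varepsilon$. Since $r_0=D\mathbf 1$ and $c_0=E^T\mathbf 1$, applying (H1) to each row or column gives

$$
\|r_0\|_\rho\le n^\theta\varepsilon,\qquad\|c_0\|_\rho\le m^\theta\varepsilon .
$$

Next, $\delta\le\mu_0-\phi_k(r_0)=\|r_0^\sharp\|_1$. By Lemma 1(a), this is at most the mass of $D$ in fewer than $k$ rows. Hence $\delta\le(kn)^\theta\varepsilon$. Symmetrically, $\delta\le(lm)^\theta\varepsilon$.

By (4) and (H2),

$$
\|H\|_\rho\le\delta(kl)^{-\theta}\le(n/l)^\theta\varepsilon,\qquad \|H\mathbf 1\|_\rho\le n^\theta\varepsilon,\qquad\|H^T\mathbf 1\|_\rho\le m^\theta\varepsilon .
$$

Thus $\|r\|_\rho\le2n^\theta\varepsilon$ and $\|c\|_\rho\le2m^\theta\varepsilon$.

By (H2), $\|a\|_\rho\le k^{-\theta}$ and $\|b\|_\rho\le l^{-\theta}$. Since $0\le w\le\|r^\flat\|_1$, we also have $0\le r^\sharp+wa\le r$. So (5) yields

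$$
\|G\|_\rho\le2(n/l)^\theta\varepsilon+2(m/k)^\theta\varepsilon .
$$

Finally, $n/l=m/k=2/\sigma\ge1$ and $\hat X-X=G-H-D$. This proves the rounding bound. Choosing $Y$ as an $\ell_\rho$-nearest point of $\mathcal C$ gives the upper bound on $\kappa_\rho(\mathcal R,\mathcal C)$.

*2) Constructing matrices that are hard to round.* Both lower bounds are below $1$ if $\sigma>1/2$, so assume that $\sigma\le1/2$. Sort $p$ and $q$ in decreasing order, and put

$$
I=\{1,\dots,\lfloor\sigma m\rfloor\},\qquad J=\{1,\dots,\lfloor\sigma n\rfloor\}.
$$

By Remark 1, $\sigma m/2\le|I|\le\sigma m\le m/2$, and likewise for $J$. For a set $B$ of entries, write $U_B=\mathbf 1_B/|B|$. The next lemma is proved in Appendix A.

**Lemma 2.** There are $t>0$ and a matrix $Z\ge0$ such that $Z+tU_{I\times J}\in\mathcal T$ and $Z$ has at most $2\sigma^2mn$ nonzero entries in $I^c\times J^c$.

Let $F$ be the set of these entries, and let $W=\mathbf 1_F-\mathbf 1_{I\times J}$. Every $V\in\mathcal T$ satisfies

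$$
\langle W,V\rangle\le V(I^c\times J^c)-V(I\times J)=1-p(I)-q(J).
$$

Equality holds at $V=Z+tU_{I\times J}$. Hence $\langle W,Z-V\rangle\ge t$ for all $V\in\mathcal T$. The matrix $W$ has at most $3\sigma^2mn$ nonzero entries, all equal to $\pm1$. By (H1), any $X$ that agrees with $Z$ on $I\times J$ and on $I^c\times J^c$ satisfies

$$
\mathrm{dist}_\rho(X,\mathcal T)\ge t\,(3\sigma^2mn)^{-\theta}.\tag{6}
$$

For the simplex splitting, take

$$
X=Z+tU_{I\times J^c}\in\mathcal R,\qquad Y=Z+tU_{I^c\times J}\in\mathcal C .
$$

Each of these two blocks has at least $\sigma mn/4$ entries, so $\|X-Y\|_\rho\le2t(\sigma mn/4)^{-\theta}$. With (6), this gives $\kappa_\rho(\mathcal R,\mathcal C)\ge\frac12(12\sigma)^{-\theta}$.

For the affine splitting, take

$$
X=Z+tU_{I\times J^c}+tU_{I^c\times J}\in\mathcal P,\qquad Y=X-tU_{I^c\times J^c}\in\mathcal A .
$$

Here $\|X-Y\|\le2t/\sqrt{mn}$. With (6) for $\rho=2$, this gives $\kappa_{\rm aff}\ge1/(\sqrt{12}\,\sigma)$. ∎

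### D. The constant for doubly stochastic matrices

A *sweep* of alternating projections is the map $X\mapsto\mathrm P_{\mathcal R}\mathrm P_{\mathcal C}X$ on $\mathcal R$.

**Theorem 3.** For uniform marginals with $m=n\ge3$,

$$
\frac{\sqrt n}4\le\kappa^2\le\frac{\sqrt n}4+5 .
$$

Every sweep multiplies the distance to $\mathcal T$ by at most $1-4/(\sqrt n+20)$. From some starting point, the distance after $K$ sweeps is at least a positive constant times $\gamma^K$ for all $K$, where $\gamma>0$ and $\gamma\ge1-4/\sqrt n$.

*Proof.* Scaling does not change $\kappa$, so let all prescribed row and column sums be $1$.

*1) Upper bound.* Let $X\in\mathcal R$, $Y\in\mathcal C$ and $\varepsilon=\|X-Y\|>0$. Put $Z=\min(X,Y)$, $D=X-Z$ and $E=Y-Z$, so that $\|D\|^2+\|E\|^2=\varepsilon^2$. In this proof, write $r=D\mathbf 1$, $c=E^T\mathbf 1$ and $\mu=\|r\|_1=\|c\|_1>0$. Define

$$
\alpha=\frac{\|r\|\|c\|}\mu,\qquad\beta=\frac\mu{\sqrt n},\qquad t=\frac{\alpha^2}{\alpha^2+\beta^2},
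$$

and round to

$$
\hat X=(1-t)\Big(Z+\frac{rc^T}\mu\Big)+t\,\frac{nZ+r\mathbf 1^T+\mathbf 1c^T}{n+\mu}.
$$

This is a convex combination of two doubly stochastic matrices. We have $\hat X-X=G-H$, where

$$
G=(1-t)\frac{rc^T}\mu+t\,\frac{r\mathbf 1^T+\mathbf 1c^T}{n+\mu},\qquad H=D+\frac{t\mu}{n+\mu}Z .
$$

Both matrices are nonnegative, so $\|\hat X-X\|^2\le\|G\|^2+\|H\|^2$. Replacing $n+\mu$ by $n$ can only increase their norms.

Put $\omega=\sqrt n/4$, $\nu^2=(\|r\|^2+\|c\|^2)/n\le\varepsilon^2$ and $\eta^2=\varepsilon^2-\nu^2$. The choice of $t$ gives

$$
(1-t)^2\alpha^2+t^2\beta^2=\frac{\alpha^2\beta^2}{\alpha^2+\beta^2}\le\frac{\alpha\beta}2\le\omega\nu^2.\tag{7}
$$

Expanding $\|G\|^2$, we obtain

$$
\|G\|^2\le(1-t)^2\alpha^2+2t(1-t)\nu^2+2t^2\nu^2\le(1-t)^2\alpha^2+2\nu^2.\tag{8}
$$

To bound $H$, note that $Z$ has row sums at most $1$, so $\|Z\|^2\le n$. Also, since $\|E\|^2\ge\|c\|^2/n$,

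$$
\|D-r\mathbf 1^T/n\|^2=\|D\|^2-\|r\|^2/n\le\eta^2 .
$$

Hence $\langle D,Z\rangle\le\mu/n+\eta\sqrt n$, and

$$
\|H\|^2\le\varepsilon^2+2\mu^2/n^2+2t\beta\eta+t^2\beta^2.\tag{9}
$$

Cauchy–Schwarz gives $2\mu^2/n^2\le\nu^2$. By (7), $t\beta\le\sqrt\omega\,\nu$, so $2t\beta\eta\le\omega\eta^2+\nu^2$. Adding (8) and (9) and using (7),

$$
\|\hat X-X\|^2\le\omega(\nu^2+\eta^2)+\varepsilon^2+4\nu^2\le(\omega+5)\varepsilon^2 .
$$

By transposition, $\kappa_2(\mathcal C,\mathcal R)=\kappa$. Two applications of (1) show that a sweep multiplies the distance by at most $1-\kappa^{-2}\le1-4/(\sqrt n+20)$.

*2) Lower bound.* Let $s=\lfloor\sqrt n\rfloor$. For $0\le z<y\le1/n$, consider the row-stochastic matrix

$$
X(y,z)=\begin{bmatrix}\frac{1-(n-s)y}{s}\,\mathbf 1_{s\times s}& y\,\mathbf 1_{s\times(n-s)}\\[2pt] z\,\mathbf 1_{(n-s)\times s}&(1-sz)\,\mathbf I_{n-s}\end{bmatrix},\qquad\Delta=y-z .
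$$

Projection onto a simplex shifts all entries by a common amount and clips them at zero. Each of the first $s$ columns has sum $1-(n-s)\Delta$, so its entries increase by $(n-s)\Delta/n$. Each other column has sum $1+s\Delta$ and has $s+1$ positive entries, all at least $\Delta$. These entries decrease by $s\Delta/(s+1)$, and the zeros remain. Therefore

$$
\mathrm P_{\mathcal C}X(y,z)=X(y',z')^T,\qquad y'=y-\frac sn\Delta,\qquad z'=z+\frac\Delta{s+1}.
$$

We have $y'-z'=\lambda\Delta$, where

$$
\lambda=1-\frac sn-\frac1{s+1}\ge1-\frac2{\sqrt n}.
$$

Moreover, $\lambda>0$ because $n>s+1$. Hence $0\le z'<y'\le1/n$, and the calculation repeats with rows and columns exchanged.

The length of each projection step is a fixed positive multiple of the current $\Delta$, and it is a lower bound on the distance to $\mathcal T$. This gives the claimed trajectory, with $\gamma=\lambda^2\ge1-2(1-\lambda)\ge1-4/\sqrt n$. Comparing with the factor $1-\kappa^{-2}$ per sweep as $K\to\infty$, we get $\gamma\le1-\kappa^{-2}$. Thus $\kappa^2\ge\sqrt n/4$. ∎

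## IV. Application to Projection Methods

Inequality (3) and Theorem 2 turn any bound on the agents' individual distances, such as that of [1, Theorem 2], into an explicit bound on the distance to a transport plan. They also supply the constant required by the exact penalty method of [6]. We now show that the same constant determines the running time of two standard methods. Let $(\mathcal X,\mathcal Y)$ be either splitting.

**Alternating projections.** Starting from $X_0\in\mathcal X\setminus\mathcal T$, iterate $X_i=\mathrm P_{\mathcal X}\mathrm P_{\mathcal Y}X_{i-1}$. Let $e^{\rm AP}_K$ be the supremum over $X_0$ of $\mathrm{dist}(X_K,\mathcal T)/\mathrm{dist}(X_0,\mathcal T)$.

**Quadratically regularized transport.** Minimizing $\langle C,X\rangle+\frac\lambda2\|X\|^2$ over $\mathcal T$ amounts to computing $\mathrm P_{\mathcal T}A$ for $A=-C/\lambda$. The fast dual proximal gradient (FDPG) method [16] starts from $\Lambda_0=M_0=0$ and $t_0=0$. With $t_i\ge1$ defined by $t_i^2-t_i=t_{i-1}^2$, it iterates

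$$
\begin{aligned}
\tilde\Lambda_i&=(1-1/t_i)\Lambda_{i-1}+M_{i-1}/t_i, & B_i&=\tilde\Lambda_i+\mathrm P_{\mathcal X}(A-\tilde\Lambda_i),\\
\Lambda_i&=B_i-\mathrm P_{\mathcal Y}B_i, & M_i&=t_i\Lambda_i-(t_i-1)\Lambda_{i-1}.
\end{aligned}
$$

Its output is $X_K=\mathrm P_{\mathcal X}(A-\Lambda_K)$. Let $e_K^{\rm FD}$ be the supremum over $A\notin\mathcal T$ of $\|X_K-\mathrm P_{\mathcal T}A\|/\mathrm{dist}(A,\mathcal T)$.

For both methods and both splittings, an iteration costs $O(mn)$ operations. The following lemma rests on standard arguments, given in Appendix B.

**Lemma 3.** Let $\bar\kappa=\kappa_2(\mathcal X,\mathcal Y)$. For all $K\ge1$,

$$
1-\frac{\sqrt K}{\bar\kappa}\le e_K^{\rm AP}\le(1-\bar\kappa^{-2})^{K/2},\qquad 1-\frac{2K}{\bar\kappa}\le e_K^{\rm FD}\le\frac{2\bar\kappa}{K+1}.
$$

**Theorem 4.** For every pair of marginals, the number of iterations needed to guarantee relative error $1/2$ is as follows, with absolute constants.

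| Method | Marginals | Simplex splitting | Affine splitting |
|---|---|---|---|
| Alternating projections | arbitrary | $\Theta(\sigma^{-1})$ | $\Omega(\sigma^{-2})$ |
| Alternating projections | uniform, $m=n$ | $\Theta(n^{1/2})$ | $\Omega(n)$ |
| FDPG | arbitrary | $\Theta(\sigma^{-1/2})$ | $\Omega(\sigma^{-1})$ |
| FDPG | uniform, $m=n$ | $\Theta(n^{1/4})$ | $\Omega(n^{1/2})$ |

With the simplex splitting, relative error $\epsilon\le1/2$ is reached after $O(\sigma^{-1}\log(1/\epsilon))$ sweeps of alternating projections, and after $O(\sigma^{-1/2}/\epsilon)$ iterations of FDPG.

*Proof.* By Lemma 3, relative error $1/2$ takes $\Theta(\bar\kappa^2)$ and $\Theta(\bar\kappa)$ iterations, respectively. Relative error $\epsilon$ takes $O(\bar\kappa^2\log(1/\epsilon))$ and $O(\bar\kappa/\epsilon)$ iterations. Now apply Theorem 2 and Remark 1. ∎

## V. Conclusion

We determined the loss in passing from row-wise and column-wise feasibility to an exact transport plan. For all marginals it is governed by the covering index, and TFC attains it up to an absolute constant in linear time. For doubly stochastic matrices, the Euclidean loss is $(\frac12+o(1))\,n^{1/4}$. The comparison with the affine splitting gives a reason to use the simplex constraints of [1] even on a single machine.

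These are worst-case results about the constraint sets. They do not give a linear rate for unregularized OT, which also depends on the cost matrix. The correction added by TFC may be dense, and we leave open whether its guarantee can be met while preserving sparsity.

## Appendix A: Proof of Lemma 2

We use the classical antitone coupling. Choose $t>0$ small enough that

$$
p'=p-t\mathbf 1_I/|I|\quad\text{and}\quad q'=q-t\mathbf 1_J/|J|
$$

are positive. Also take $t$ smaller than each of the finitely many positive numbers of the form $L_p(i)+L_q(j)-1$.

Partition $[0,1-t]$ from left to right into intervals of lengths $p'_1,\dots,p'_m$. Partition it again, from right to left, into intervals of lengths $q'_1,\dots,q'_n$. Let $z_{ij}$ be the length of the overlap of the $i$th row interval and the $j$th column interval. Then $Z$ has marginals $p'$ and $q'$, so $Z+tU_{I\times J}\in\mathcal T$.

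Let $i\notin I$ and $j\notin J$ with $z_{ij}>0$. The $i$th row interval has left endpoint $L_p(i-1)-t$. The $j$th column interval has right endpoint $1-L_q(j-1)$. Hence $L_p(i-1)+L_q(j-1)<1+t$, and the choice of $t$ gives

$$
L_p(i-1)+L_q(j-1)\le1 .
$$

Put $N=\lfloor\sigma^2mn\rfloor$. By (2), $L_p(i-1)\ge L_p(\sigma m)\ge1-L_q(N)$. Thus $L_q(j-1)\le L_q(N)$. Since $q$ is positive and $j-1<n$, this implies $j\le N+1$. Symmetrically, $i\le N+1$.

As $i,j\ge2$, at most $N$ row intervals and $N$ column intervals take part in these overlaps. Distinct overlaps have distinct left endpoints, and each is the left endpoint of one of these intervals. So there are at most $2N$ overlaps. ∎

## Appendix B: Proof of Lemma 3

*1) Alternating projections.* The upper bound follows from (1), since projecting onto $\mathcal X$ does not increase the distance to $\mathcal T$.

For the lower bound, put $Y_i=\mathrm P_{\mathcal Y}X_i$. As $X_i\in\mathcal X$ and $X_{i+1}=\mathrm P_{\mathcal X}Y_i$,

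$$
\|X_{i+1}-X_i\|^2\le\|X_i-Y_i\|^2-\|X_{i+1}-Y_i\|^2\le\mathrm{dist}^2(X_i,\mathcal Y)-\mathrm{dist}^2(X_{i+1},\mathcal Y).
$$

Summing and applying Cauchy–Schwarz gives $\|X_K-X_0\|\le\sqrt K\,\mathrm{dist}(X_0,\mathcal Y)$. Thus

$$
\mathrm{dist}(X_K,\mathcal T)\ge\mathrm{dist}(X_0,\mathcal T)-\sqrt K\,\mathrm{dist}(X_0,\mathcal Y).
$$

Divide by $\mathrm{dist}(X_0,\mathcal T)$ and take the supremum over $X_0$.

*2) Two inequalities for FDPG.* The dual objective is

$$
h(\Lambda)=-\min_{X\in\mathcal X}\Big\{\tfrac12\|X-A\|^2+\langle\Lambda,X\rangle\Big\}+\sup_{Y\in\mathcal Y}\langle\Lambda,Y\rangle .
$$

The minimum is attained at $X(\Lambda)=\mathrm P_{\mathcal X}(A-\Lambda)$. For $V\in\mathcal X$, strong convexity and the choice $Y=\mathrm P_{\mathcal Y}V$ give

$$
h(\Lambda)\ge\tfrac12\|X(\Lambda)-V\|^2-\tfrac12\|V-A\|^2-\|\Lambda\|\,\mathrm{dist}(V,\mathcal Y).\tag{10}
$$

The first term of $h$ is convex with the $1$-Lipschitz gradient $-X(\Lambda)$, and $\Lambda_i$ is a proximal gradient step of unit length from $\tilde\Lambda_i$. The proximal gradient inequality [17, Theorem 10.16] therefore gives, for every $\Gamma$,

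$$
h(\Lambda_i)+\tfrac12\|\Lambda_i-\Gamma\|^2\le h(\Gamma)+\tfrac12\|\tilde\Lambda_i-\Gamma\|^2 .
$$

Fix $\Lambda$ with $h(\Lambda)<\infty$ and take $\Gamma=(1-1/t_i)\Lambda_{i-1}+\Lambda/t_i$. Use the convexity of $h$, multiply by $t_i^2$ and telescope. This yields

$$
t_i^2\big(h(\Lambda_i)-h(\Lambda)\big)+\tfrac12\|M_i-\Lambda\|^2\le\tfrac12\|\Lambda\|^2.\tag{11}
$$

By induction, $(i+1)/2\le t_i\le i$ for $i\ge1$.

*3) Upper bound for FDPG.* Let $X^*=\mathrm P_{\mathcal T}A$ and $N=A-X^*$. For $X\in\mathcal X$,

$$
\langle N,X-X^*\rangle\le\langle N,X-\mathrm P_{\mathcal T}X\rangle\le\bar\kappa\|N\|\,\mathrm{dist}(X,\mathcal Y).
$$

So $X^*$ minimizes $\bar\kappa\|N\|\,\mathrm{dist}(X,\mathcal Y)-\langle N,X\rangle$ over $\mathcal X$. The subdifferential of $\mathrm{dist}(\cdot,\mathcal Y)$ at $X^*$ is the intersection of $\partial I_{\mathcal Y}(X^*)$ with the unit ball. Hence there is a matrix $\Lambda^*$ with

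$$
\Lambda^*\in\partial I_{\mathcal Y}(X^*),\qquad N-\Lambda^*\in\partial I_{\mathcal X}(X^*),\qquad\|\Lambda^*\|\le\bar\kappa\|N\| .
$$

It follows that $X(\Lambda^*)=X^*$ and $h(\Lambda^*)=-\frac12\|N\|^2$. Apply (10) at $\Lambda_K$ with $V=X^*$, and (11) with $\Lambda=\Lambda^*$. This gives

$$
\|X_K-X^*\|\le\frac{\|\Lambda^*\|}{t_K}\le\frac{2\bar\kappa\|N\|}{K+1}.
$$

*4) Lower bound for FDPG.* Take $A\in\mathcal X\setminus\mathcal T$ and put $\varepsilon=\mathrm{dist}(A,\mathcal Y)$. Then $h(0)=0$. Apply (10) at $\Lambda_i$ with $V=A$, and (11) with $\Lambda=0$:

$$
t_i^2\|X(\Lambda_i)-A\|^2+\|M_i\|^2\le2t_i^2\varepsilon\|\Lambda_i\|.\tag{12}
$$

Let $R=\max_{i\le K}\|M_i\|$. Each $\Lambda_i$ is a convex combination of $M_1,\dots,M_i$, so $\|\Lambda_i\|\le R$ for $i\le K$. By (12), $R\le2K^2\varepsilon$, and then $\|X_K-A\|^2\le2\varepsilon R\le4K^2\varepsilon^2$. Therefore

$$
\|X_K-\mathrm P_{\mathcal T}A\|\ge\mathrm{dist}(A,\mathcal T)-2K\,\mathrm{dist}(A,\mathcal Y).
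$$

Divide by $\mathrm{dist}(A,\mathcal T)$ and take the supremum over $A$. ∎

## References

[1] F. Shahriari-Mehr and A. Panahi, "Double averaging and gradient projection: Convergence guarantees for decentralized constrained optimization," arXiv:2210.03232.

[2] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[3] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *NeurIPS*, 2017.

[4] H. Lu and J. Yang, "PDOT: A practical primal-dual algorithm and a GPU-based solver for optimal transport," arXiv:2407.19689.

[5] O. Hinder, "Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs," *Oper. Res. Lett.*, 2024.

[6] A. Kundu, F. Bach, and C. Bhattacharyya, "Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach," arXiv:1710.06465.

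[7] R. Zass and A. Shashua, "Doubly stochastic normalization for spectral clustering," *NeurIPS*, 2006.

[8] B. Shen and S. Zhu, "Regularized coupling maps on matrix polytopes: From assignment to graph matching and optimal transport," arXiv:2608.29299.

[9] C. W. Combettes and S. Pokutta, "Complexity of linear minimization and projection on some sets," arXiv:2101.10040.

[10] V. V. Mai, J. Lindbäck, and M. Johansson, "A fast and accurate splitting method for optimal transport: Analysis and implementation," arXiv:2110.11738.

[11] H. Wang and A. Banerjee, "Bregman alternating direction method of multipliers," *NeurIPS*, 2014.

[12] M. Blondel, V. Seguy, and A. Rolet, "Smooth and sparse optimal transport," *AISTATS*, 2018.

[13] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Rev.*, vol. 38, 1996.

[14] H. H. Bauschke, J. M. Borwein, and W. Li, "Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization," *Math. Program.*, vol. 86, 1999.

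[15] I. Necoara, Yu. Nesterov, and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Math. Program.*, vol. 175, 2019.

[16] A. Beck and M. Teboulle, "A fast dual proximal gradient algorithm for convex minimization and applications," *Oper. Res. Lett.*, vol. 42, 2014.

[17] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
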